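# One Neuron at a Time: Simple Proofs for Representation, Memorization and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of the theorems of Bresler and Nagaraj (2020) on two-layer networks. Our main tool is a *pruning mechanism*: start from a very wide random network and delete its units one by one, rebalancing a few nearby weights at each deletion. We obtain the following.

1. Their main representation theorem, with squared error $O(N^{-(a+1)})$ for $N$ smoothed ReLUs, holds with a single activation function and a larger exponent. Unbiasedness and the almost sure weight bounds are retained.
2. Their memorization theorem holds with zero error, and the dependence of the width on the separation $\theta$ improves from $\theta^{-4}$ to $\theta^{-1}$.
3. Their guarantee for learning low degree polynomials holds under a weaker condition on the width.

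## 1 Introduction

Bresler and Nagaraj (2020), cited below as [BN], study two-layer networks through a corrective procedure in which each group of units fits the error left by the earlier groups. We take their fast representation rate as the main theorem and prove it as Theorem 4. We also reprove their other headline results. No result of [BN] or of the other works discussed below is assumed.

**Representation.** Barron (1993) and Klusowski and Barron (2018) write a function as an average of units and apply Maurey's sampling argument, which gives squared error $O(1/N)$. To reach $O(N^{-(a+1)})$, [BN] first represent cosines by smoothed ReLUs, using an infinite operator series and estimates in Schwartz space. They then control the Fourier transform of each successive remainder.

Once an integral representation is available, faster rates can also be obtained by general methods:

- Siegel and Xu (2021) combine coordinate charts, piecewise polynomial interpolation and sampling.
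- Mhaskar (2020), following Bourgain and Lindenstrauss (1988), builds a partition into cells of controlled mass and a probability distribution on the quadrature rules of each cell.
- Matoušek (1996) and Siegel (2023) repeatedly discard a constant fraction of the units using discrepancy theory, and obtain uniform error bounds.

The exponent in our Theorem 3 is the one predicted by Siegel and Xu, and the idea of matching local moments goes back to Bourgain and Lindenstrauss. Our contribution is a shorter proof of both halves of the argument. The integral representation follows by differentiating twice. The discretization needs only the pigeonhole principle, one linear dependence and Taylor's theorem in one variable. It uses no charts, interpolation operators, mass-balanced partitions or discrepancy bounds.

**Memorization.** [BN] fit $n$ points at mutual distance at least $\theta$ with $\tilde O(n/\theta^4)$ random ReLUs, using a discrete Fourier transform and repeated correction. Becchetti, Russo and Skorupinski (2026) recently proved that $O(n/\theta)$ Gaussian units *without biases* give a feature matrix of full rank when the points are separated in angle. They show that a new column escapes any proper subspace, by coupling two nearby Gaussian vectors across a facet of a hyperplane arrangement.

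We borrow their subspace-escape strategy and their use of a single kink. Their theorem does not cover the uniform biases of [BN]. In that model the bias makes the argument one-dimensional, and a first moment count replaces both the coupling and the arrangement.

**Learning Low Degree Polynomials.** Here the inner weights are drawn without knowledge of the target. For this result we keep the iteration of [BN] but measure the remainders in Sobolev norms. Each round then becomes a variance computation in a Hilbert space.

### 1.1 The Pruning Mechanism

Consider a network with $n$ units and bounded total weight, whose parameters range over a $q$-dimensional set. Some bounded number of its units have weights $O(1/n)$ and parameters within $O(n^{-1/q})$ of one another. Their Taylor expansions are linearly dependent, so we can move their weights along the dependence until one weight vanishes.

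We choose the direction of the move at random, with mean zero. This is the randomized Carathéodory step used in survey sampling by Deville and Tillé (2004), and applied to nearby units by Grafström and Tillé (2013).

**Overview of Proof Strategy.**

1. Cosines are eigenfunctions of convolution, so the target is an average of smoothed ReLUs (Lemmas 7 and 8).
2. Sampling a very large number of these units gives negligible error.
3. If the activation has a Lipschitz derivative of order $2k$, deleting one unit out of $n$ changes the output by $O(n^{-1-(2k+1)/q})$.
4. These changes are martingale differences. Summing their squares over $n>N$ gives $O(N^{-1-(4k+2)/q})$.

### 1.2 Preliminaries and Notation

Let $B_q(r)$ be the closed Euclidean ball of radius $r$ in $\mathbb R^q$. As in [BN], the target has the form
$$g(x)=\int\cos(\langle\xi,x\rangle+\psi(\xi))\,\rho(d\xi),$$
where $\rho$ is the modulus of its Fourier distribution. If the Fourier transform $G$ is a function, then $\rho(d\xi)=(2\pi)^{-q}|G(\xi)|\,d\xi$. For integers $s,k\ge0$ put
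$$C_g^{(s)}=\int\|\xi\|^s\rho(d\xi),\qquad \mathcal C_k(g)=C_g^{(0)}+C_g^{(2k+2)}.$$

We write $\sigma_k$ for the activation $\mathsf{SReLU}_k$ of [BN], with $\sigma_0=\mathsf{ReLU}$. Its definition is recalled in Appendix A and involves two fixed numbers $\alpha_0,w_0$, on which constants may depend. Outside Section 2, constants $C$ may also depend on $q,k,a,r$ and $l$. They never depend on the target, the width or the ambient dimension $d$.

### 1.3 Organization

Section 2 treats memorization. Section 3 states the representation and learning results and derives the main theorem. Its two ingredients are proved in Appendices A and B. Appendix C treats polynomials and the remainder theorem of [BN], and is not needed for the main theorem.

## 2 Memorization

**Theorem 1.** *Let $n\ge2$, and let $x_1,\dots,x_n\in B_d(1)$ be at mutual distance at least $\theta>0$. Let $0<\tau\le1/2$ and $\delta\in(0,1)$. Draw $(\omega_j,T_j)$ i.i.d. from $\mathcal N(0,\tau^2I_d)\times\mathsf{Unif}[-2,2]$. If*
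$$N\ge\frac{96}{\tau\theta}\Big(n+\log\frac1\delta\Big),$$
*then with probability at least $1-\delta$ every $y\in\mathbb R^n$ admits coefficients $a_1,\dots,a_N$ with*
$$\sum_{j=1}^N a_j\,\mathsf{ReLU}(\langle\omega_j,x_i\rangle-T_j)=y_i\qquad\text{for all }i.$$

**Remark.** [BN] take $\tau=(C_0\log n\,\log\max(1/\theta,2))^{-1/2}$ for a large constant $C_0$. This is at most $1/2$ once $C_0\ge9$. Since $\theta\le2$, their hypothesis
$$N\ge Cn\,\theta^{-4}\log^4(\max(1/\theta,2))\,\log^4 n\,\log\tfrac{n}{\delta\epsilon}$$
implies ours when $C$ is large. The squared loss is a convex quadratic in the $a_j$, so their assertion about training is unchanged. Like their theorem statement, ours gives no bound on the size of the $a_j$.

The proof has two steps.

**Step 1: One unit breaks any linear relation.**

**Lemma 2.** *For every nonzero $c\in\mathbb R^n$, a random unit $(\omega,T)$ satisfies*
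$$\mathbb P\Big(\sum_i c_i\,\mathsf{ReLU}(\langle\omega,x_i\rangle-T)\ne0\Big)\ge p:=\frac{\tau\theta}{48}.$$

*Proof.* Let $S$ be the support of $c$, and put $h=\tau\theta/(4|S|)\le1/4$ and $t_i=\langle\omega,x_i\rangle$. Call $i\in S$ *isolated* if $|t_i|\le1$ and $|t_i-t_j|\ge2h$ for all other $j\in S$.

Each $t_i-t_j$ is Gaussian with standard deviation at least $\tau\theta$. By Chebyshev's inequality and a union bound, $i$ fails to be isolated with probability at most
$$\tau^2+|S|\,\frac{4h}{\sqrt{2\pi}\,\tau\theta}\le\frac14+\frac1{\sqrt{2\pi}}<\frac23.$$

Fix $\omega$ and view the sum as a function of $T$. If $i$ is isolated, this function is affine on $(t_i-h,t_i)$ and on $(t_i,t_i+h)$, with slopes differing by $c_i\ne0$. On one of these two intervals it therefore has at most one zero.

The intervals belonging to different isolated indices are disjoint and lie in $[-2,2]$. So each isolated index contributes at least $h/4$ to the conditional probability. Averaging over $\omega$ gives at least $(|S|/3)(h/4)=p$. ∎

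**Step 2: Growing the rank.** Reveal the columns of the $n\times N$ feature matrix in order, and let $r_j$ be the rank of the first $j$ columns. While $r_j<n$, apply Lemma 2 to a nonzero vector orthogonal to those columns. The next column then raises the rank with conditional probability at least $p$.

Hence $Y_j=2^{n-r_j}\mathbf 1\{r_j<n\}$ satisfies $\mathbb EY_{j+1}\le(1-p/2)\,\mathbb EY_j$, and
$$\mathbb P(r_N<n)\le\mathbb EY_N\le2^ne^{-pN/2}\le\delta.$$
A feature matrix of rank $n$ fits every $y$. This proves Theorem 1. ∎

## 3 Representation via the Pruning Mechanism

Put $A=1+w_0$, $I=[-A-2,A]$ and $\Theta=\mathbb S^{q-1}\times I$. For $z=(u,T)$ write
$$\phi_z(x)=\sigma_k(\langle u,x\rangle-T).$$
These units are uniformly bounded for $z\in\Theta$ and $x\in B_q(1)$. We begin with the general pruning result, proved in Appendix B.

**Theorem 3.** *Let $W\ge0$, and suppose that $g(x)=W\,\mathbb E[\varepsilon\phi_z(x)]$ on $B_q(1)$ for a random pair $(\varepsilon,z)\in\{\pm1\}\times\Theta$. For every $N\ge1$ there is a random network $\hat g=\sum_{j=1}^N\kappa_j\phi_{z_j}$, with $z_j\in\Theta$ and $\sum_j|\kappa_j|=W$, such that for all $x\in B_q(1)$*
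$$\mathbb E\hat g(x)=g(x),\qquad \mathbb E(\hat g(x)-g(x))^2\le CW^2N^{-1-(4k+2)/q}.$$

The smoothness index used by [BN] is
$$k_a=\begin{cases}a\lceil(q+1)/4\rceil,&q\not\equiv3\pmod4,\\ a\big((q+1)/4+1\big),&q\equiv3\pmod4.\end{cases}$$
We need only the inequality $4k_a\ge aq$.

**Theorem 4 (Main theorem).** *Let $k\ge0$, $r>0$ and $N\ge1$, and suppose $\mathcal C_k(g)<\infty$. There is a random network*
$$\hat g(x)=\sum_{j=1}^N\kappa_j\,\sigma_k(\langle\omega_j,x\rangle-T_j)$$
*with the following properties.*

1. *$\mathbb E\hat g(x)=g(x)$ for every $x\in B_q(r)$.*
2. *For every probability measure $\zeta$ on $B_q(r)$,*
$$\mathbb E\int(g-\hat g)^2\,d\zeta\le C\,\mathcal C_k(g)^2\,N^{-1-(4k+2)/q}.$$
3. *Almost surely, $\sum_j|\kappa_j|\le C\,\mathcal C_k(g)$ and $\|\omega_j\|=1/r$ for all $j$.*

*In particular, for $k=k_a$ the bound in item 2 is at most $C\,\mathcal C_{k_a}(g)^2N^{-(a+1)}$.*

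*Proof.* Replacing $g(x)$ by $g(rx)$ multiplies $C_g^{(s)}$ by $r^s$, so we may assume $r=1$. By Lemma 8, $g$ satisfies the hypothesis of Theorem 3 with $W\le C\,\mathcal C_k(g)$. Apply that theorem and integrate against $\zeta$. The last assertion follows from $4k_a\ge aq$. ∎

The statement in [BN] allows a mixture of $\sigma_{k_0},\dots,\sigma_{k_a}$. Theorem 4 shows that the last of these is enough.

Their extension to functions with low-dimensional structure follows directly.

**Theorem 5.** *Let $f(x)=\frac1m\sum_{i=1}^mf_i(U_ix)$, where each $U_i\in\mathbb R^{q\times d}$ has orthonormal rows and $\mathcal C_{k_a}(f_i)^2\le M$. For every $N\ge1$ and every probability measure $\zeta$ on $B_d(r)$, some network $\hat f$ with $N$ units of type $\sigma_{k_a}$ satisfies*
$$\int(f-\hat f)^2\,d\zeta\le CM\,m^aN^{-(a+1)}.$$

*Proof.* If $N\ge m$, apply Theorem 4 independently to each $f_i$ with $\lfloor N/m\rfloor$ units, and average the results. The errors are independent and centered, so the expected squared error is at most $m^{-1}CM(2m/N)^{a+1}$.

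If $N<m$, average $N$ independent one-unit networks from Theorem 4, each for a uniformly random index $i$. The expected squared error is at most $CM/N\le CMm^aN^{-(a+1)}$.

In both cases some realization satisfies the bound. ∎

Finally, let $q\le d$ and $f(x)=\sum_VJ_Vp_V(x)$, where $p_V$ runs over the $m=\binom{q+d}{q}$ monomials of degree at most $q$. Let $U_V$ select $q$ coordinates, including all those that occur in $p_V$.

We use the sampling scheme of [BN]. Put $k_b^S=b\lceil(q+3)/2\rceil$, and let $\mu_l(dT)\propto dT/(1+T^{2l})$ with $l\in\mathbb N$. For each $V$ and each $b\in\{0,\dots,a\}$, independently draw a group of $n$ units
$$\sigma_{k_b^S}\big(\langle u,U_Vx\rangle/\sqrt q-T\big),\qquad(u,T)\sim\mathsf{Unif}(\mathbb S^{q-1})\times\mu_l.$$
Let $\hat f(x;\mathbf v)$ be the combination of these $N=(a+1)mn$ units with coefficient vector $\mathbf v$.

**Theorem 6.** *Let $\zeta$ be a probability measure on $[0,1]^d$, let $\epsilon,R>0$, and let $\delta\in(0,1)$. If*
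$$N\ge Cm\max\Big\{\frac{\|J\|_2^2}{R^2},\ \Big(\frac{\|J\|_2^2}{\epsilon\delta}\Big)^{1/(a+1)}\Big\},$$
*then with probability at least $1-\delta$,*
$$\min_{\|\mathbf v\|_2\le R}\int\big(f-\hat f(\cdot\,;\mathbf v)\big)^2d\zeta\le\epsilon.$$

The minimization is convex, and the proof is in Appendix C. In place of $\|J\|_2^2/R^2$, [BN] have $\delta^{-1/(b+1)}m^{1-1/(b+1)}\|J\|_{2(b+1)}^2/R^2$ for an integer $0\le b\le a$. By Hölder's inequality their term is at least as large, so Theorem 6 implies their result.

## References

- A. R. Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.
- L. Becchetti, M. Russo and R. Skorupinski (2026). Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855.
- J. Bourgain and J. Lindenstrauss (1988). Distribution of points on spheres and approximation by zonotopes. *Israel J. Math.* 64.
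- G. Bresler and D. Nagaraj (2020). A corrective view of neural networks: representation, memorization and learning. *COLT*; arXiv:2002.00274.
- J.-C. Deville and Y. Tillé (2004). Efficient balanced sampling: the cube method. *Biometrika* 91.
- A. Grafström and Y. Tillé (2013). Doubly balanced spatial sampling with spreading and restitution of auxiliary totals. *Environmetrics* 24.
- J. M. Klusowski and A. R. Barron (2018). Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Trans. Inform. Theory* 64.
- J. Matoušek (1996). Improved upper bounds for approximation by zonotopes. *Acta Math.* 177.
- H. N. Mhaskar (2020). Dimension independent bounds for general shallow networks. *Neural Networks* 123; arXiv:1908.09880.
- J. W. Siegel (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.
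- J. W. Siegel and J. Xu (2021). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

## Appendix A. Smoothed ReLU Functions and Integral Representations

Fix $\alpha_0,w_0>0$ with $\alpha_0w_0\le\pi/2$. This includes every choice allowed in [BN]. For $k\ge1$, put $\beta=w_0/(2k)$ and let $\pi_k$ be the density of a sum of $2k$ independent $\mathsf{Unif}[-\beta,\beta]$ variables. Define
$$\lambda(t)=Z^{-1}\cos(\alpha_0t)\,\pi_k(t),\qquad\sigma_k=\mathsf{ReLU}*\lambda,$$
where $Z\in(0,1]$ normalizes $\lambda$. Thus $\lambda$ is an even probability density supported on $[-w_0,w_0]$, and $\sigma_k''=\lambda$. For $k=0$, let $\lambda$ be the Dirac mass at zero. We use two properties.

**(P1)** *The derivative $\sigma_k^{(2k)}$ is Lipschitz.*

This is clear for $k=0$. The triangle function is Lipschitz, and each further convolution with a uniform density adds one derivative. So $\pi_k$, and with it $\lambda$, has a Lipschitz derivative of order $2k-2$.

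**(P2)** *The Fourier transform $\Lambda$ of $\lambda$ satisfies*
$$C^{-1}(1+|\alpha|)^{-2k}\le\Lambda(\alpha)\le C(1+|\alpha|)^{-2k}.$$

For $k=0$ we have $\Lambda=1$. For $k\ge1$,
$$\Lambda(\alpha)=\frac1{2Z}\sum_\pm\Big(\frac{\sin\beta(\alpha\pm\alpha_0)}{\beta(\alpha\pm\alpha_0)}\Big)^{2k},$$
which gives the upper bound. The two arguments differ by $2\beta\alpha_0\in(0,\pi/2]$, so one of them is at distance at least $\beta\alpha_0$ from $\pi\mathbb Z$. Its sine has modulus at least $\sin\beta\alpha_0$, which gives the lower bound. This is the observation [BN] use for their filter.

**Lemma 7.** *There is a Borel function $\eta(T;\alpha,\psi)$ with $|\eta|\le C(k)(1+|\alpha|)^{2k+2}$ such that*
$$\cos(\alpha t+\psi)=\int_I\sigma_k(t-T)\,\eta(T;\alpha,\psi)\,dT\qquad\text{for }|t|\le1.$$

*Proof.* Put $h(t)=\cos(\alpha t+\psi)$. Since $\lambda$ is even, $\lambda*h=\Lambda(\alpha)h$. Define
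$$v(t)=-\frac{\alpha^2}{\Lambda(\alpha)}\int_{-A}^A\sigma_k(t-T)\,h(T)\,dT.$$
For $|t|\le1$, the support of $\lambda(t-\cdot)$ lies in $[-A,A]$. Therefore
$$v''(t)=-\frac{\alpha^2}{\Lambda(\alpha)}(\lambda*h)(t)=-\alpha^2h(t)=h''(t).$$
So $h-v$ is affine on $[-1,1]$. By (P2) it is bounded there by $C(1+|\alpha|)^{2k+2}$, and hence so are its two coefficients.

If $T\le-A$ and $|t|\le1$, then $\sigma_k(t-T)=t-T$. Integrating over $[-A-1,-A]$ and over $[-A-2,-A-1]$ gives $t+A+\frac12$ and $t+A+\frac32$, which form a basis of the affine functions. Take $\eta=-\alpha^2h/\Lambda(\alpha)$ on $[-A,A]$. On the other two intervals, take the constants that produce $h-v$. ∎

**Lemma 8.** *If $\mathcal C_k(g)<\infty$, then $g(x)=W\,\mathbb E[\varepsilon\phi_z(x)]$ on $B_q(1)$ for some random $(\varepsilon,z)\in\{\pm1\}\times\Theta$ and some $W\le C(k)\,\mathcal C_k(g)$.*

*Proof.* Write $\xi=\|\xi\|u_\xi$ with $u_\xi\in\mathbb S^{q-1}$, choosing $u_0$ arbitrarily. Lemma 7 with $t=\langle u_\xi,x\rangle$ gives
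$$g(x)=\iint_{\mathbb R^q\times I}\phi_{(u_\xi,T)}(x)\,\eta\big(T;\|\xi\|,\psi(\xi)\big)\,\rho(d\xi)\,dT.\tag{1}$$
Let $W=\iint|\eta|\,d\rho\,dT\le C(k)\,\mathcal C_k(g)$. The case $W=0$ is trivial. Otherwise, draw $(\xi,T)$ from $|\eta|\,d\rho\,dT/W$, and set $z=(u_\xi,T)$ and $\varepsilon=\operatorname{sign}\eta$. ∎

## Appendix B. Proof of Theorem 3: Deleting One Unit at a Time

Let $D$ be the number of monomials of degree at most $2k$ in $q+1$ variables. Since $\Theta$ is the product of a $(q-1)$-sphere and an interval, there is a constant $K$ with the following property. For every $0<h\le1$, the set $\{\pm1\}\times\Theta$ is covered by at most $Kh^{-q}$ Borel cells, each having a single sign and diameter at most $h$.

**Step 1: Empirical estimate.** Draw $L$ independent copies $(\varepsilon_j,z_j)$ of $(\varepsilon,z)$. The network
$$g_L=\frac WL\sum_{j=1}^L\varepsilon_j\phi_{z_j}$$
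is unbiased and has variance at most $CW^2/L$ at every $x\in B_q(1)$.

If $N<4KD$, taking $L=N$ already proves the theorem after enlarging $C$. Otherwise take $L=N^{4k+3}$.

**Step 2: Deleting one unit.** Suppose that $n>N$ and
$$g_n=\sum_{j=1}^nw_j\varepsilon_j\phi_{z_j},\qquad w_j\ge0,\qquad\sum_jw_j=W.$$
At least $n/2$ of the weights are at most $2W/n$. Take $h=(4KD/n)^{1/q}\le1$, so that there are at most $n/(4D)$ cells. Some cell contains at least $2D\ge D+1$ of these light units. Let $S$ index $D+1$ of them.

Any $D+1$ vectors in $\mathbb R^D$ are linearly dependent. So there is a nonzero vector $c$, supported on $S$, with
$$\sum_{j\in S}c_j\,P(z_j)=0\qquad\text{for every polynomial }P\text{ of degree at most }2k.\tag{2}$$
Make these choices by a fixed measurable rule, such as lexicographic order and Gaussian elimination.

Taking $P=1$ gives $\sum_jc_j=0$, so $c$ has entries of both signs. The set $\{t:w+tc\ge0\}$ is therefore a compact interval containing $0$, and at each endpoint some weight vanishes. Choose an endpoint $t$ at random with mean zero, replace $w$ by $w+tc$, and delete one unit of weight zero. Call the resulting network $g_{n-1}$.

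The weights remain nonnegative and their sum over $S$ is unchanged. In particular the total weight is still $W$, and
$$\sum_{j\in S}|tc_j|\le2\sum_{j\in S}w_j\le\frac{4(D+1)W}{n}.\tag{3}$$

**Step 3: The cost of one deletion.** Fix $x\in B_q(1)$. The preactivation $\ell(z)=\langle u,x\rangle-T$ is linear and $\sqrt2$-Lipschitz in $z=(u,T)$.

Take the Taylor polynomial of $\sigma_k$ of degree $2k$ at $\ell(z_{j_0})$, for some $j_0\in S$, and compose it with $\ell$. This gives a polynomial $P$ in $z$ of degree at most $2k$. By (P1),
$$|\phi_{z_j}(x)-P(z_j)|\le Ch^{2k+1}\qquad(j\in S).$$
All units in $S$ have the same sign, so (2) and (3) give
$$|g_{n-1}(x)-g_n(x)|=\Big|\sum_{j\in S}tc_j\big(\phi_{z_j}(x)-P(z_j)\big)\Big|\le CWn^{-1-(2k+1)/q}.$$

**Step 4: Summing the errors.** Perform the deletion for $n=L,L-1,\dots,N+1$, and put $\hat g=g_N$. Each increment $g_{n-1}(x)-g_n(x)$ has mean zero given everything before it. Hence $\mathbb E\hat g(x)=g(x)$, and the increments are orthogonal to one another and to $g_L(x)-g(x)$. Therefore
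$$\mathbb E(\hat g(x)-g(x))^2\le\frac{CW^2}{L}+CW^2\sum_{n>N}n^{-2-(4k+2)/q}\le CW^2N^{-1-(4k+2)/q}.\qquad∎$$

## Appendix C. Remainders and Function Independent Sampling

Fix a smooth radial function $\chi$ that equals $1$ on $B_q(1)$ and is supported in $B_q(2)$. For $f$ with Fourier transform $F$, put
$$\|f\|_{H^s}^2=\int(1+\|\xi\|)^{2s}|F(\xi)|^2\,d\xi.$$

**Lemma 9.** *If $0\le s<2k+\frac32$, then $\|\chi\phi_z\|_{H^s}$ is bounded uniformly over $z\in\Theta$. So is the $L^1$ norm of the Fourier transform of $\chi\phi_z$.*

*Proof.* By rotation, assume $u=e_1$. Choose $\gamma\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-A-4,A+4]$. Then
$$\chi(x)\phi_z(x)=\chi(x)\cdot(\gamma\sigma_k)(x_1-T)\prod_{i=2}^q\gamma(x_i).$$
We have $(\gamma\sigma_k)''-\lambda\in C_c^\infty(\mathbb R)$, so by (P2) the transform of $\gamma\sigma_k$ is $O((1+|\alpha|)^{-2k-2})$. Both norms of the product following $\chi(x)$ are therefore finite and independent of $T$.

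Multiplying by $\chi$ convolves the transform with a Schwartz function. This is a bounded operation in both norms. ∎

### C.1 The remainder theorem

The following is the main technical result of [BN].

**Theorem 10.** *Suppose $\mathcal C_k(g)<\infty$, and let $\zeta$ be a probability measure on $B_q(r)$. There are a network $\hat g$ with $N$ units of type $\sigma_k$ and a function $g^{\rm rem}$ on $\mathbb R^q$ such that:*

1. *$\int(g-\hat g)^2d\zeta\le C(r,k)\,\mathcal C_k(g)^2/N$.*
2. *$g^{\rm rem}=g-\hat g$ on $B_q(r)$, and its Fourier transform is continuous and integrable.*
3. *$C^{(s)}_{g^{\rm rem}}\le C\,\mathcal C_k(g)/\sqrt N$ for every integer $0\le s<2k+\frac{3-q}2$.*

*Proof.* Rescale to $r=1$. Let $\hat g$ be the average of $N$ independent copies of $W\varepsilon\phi_z$ from Lemma 8, and put $g^{\rm rem}=\chi\,(\mathbb E\hat g-\hat g)$. Item 2 follows from compact support and Lemma 9.

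The variance of an independent average gives
$$\mathbb E\int(g-\hat g)^2d\zeta\le\frac{C(k)W^2}{N},\qquad\mathbb E\|g^{\rm rem}\|^2_{H^{2k+5/4}}\le\frac{CW^2}{N}.$$
By Markov's inequality, some realization satisfies both bounds up to a factor of $3$.

The integers $s$ in item 3 satisfy $s+q/2\le2k+1$. Cauchy–Schwarz then gives $C^{(s)}_{g^{\rm rem}}\le C\|g^{\rm rem}\|_{H^{2k+5/4}}$. ∎

### C.2 Proof of Theorem 6

Put $s_b=2k_b^S+q+3$. For $b\ge1$ we have $s_{b-1}\le2k_b^S$. At stage $b$ below, $\phi_z$ uses the activation $\sigma_{k_b^S}$.

**Step 1: A bounded density.** Let $g\in H^{s_b}$ be supported in $B_q(2)$. Its derivatives of order at most $s_b$ have $L^1$ norm at most $C\|g\|_{H^{s_b}}$, so
$$|G(\xi)|\le C\|g\|_{H^{s_b}}(1+\|\xi\|)^{-s_b}.$$
Write (1) in polar coordinates $\xi=\alpha u$ and integrate out $\alpha$. The radial integrand of the coefficient of $\phi_{(u,T)}$ is bounded by
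$$C\|g\|_{H^{s_b}}(1+\alpha)^{(2k_b^S+2)+(q-1)-s_b}=C\|g\|_{H^{s_b}}(1+\alpha)^{-2}.$$
The density of $\mu_l$ is bounded below on $I$. Hence, for $z\sim\mathsf{Unif}(\mathbb S^{q-1})\times\mu_l$,
$$g=\mathbb E_z[w(z)\phi_z]\ \text{ on }B_q(1),\qquad|w|\le C\|g\|_{H^{s_b}},\qquad w=0\text{ outside }\Theta.\tag{4}$$

**Step 2: One monomial.** Regard $p_V$ as a function of $y=U_Vx/\sqrt q\in B_q(1)$, and put $g_a=\chi p_V$. Only finitely many such functions occur for a given $q$, so $\|g_a\|_{H^{s_a}}\le C$.

For $b=a,\dots,0$, obtain $w_b$ by applying (4) to $g_b$. Using the $n$ units of group $b$, define
$$\hat g_b=\frac1n\sum_{j=1}^nw_b(z_j)\phi_{z_j},\qquad g_{b-1}=\chi\big(\mathbb E_z[w_b(z)\phi_z]-\hat g_b\big).$$
For $b\ge1$, Lemma 9 and independence give
$$\|g_{b-1}\|_{H^{s_{b-1}}}\le C\|g_b\|_{H^{s_b}},\qquad\mathbb E\big[\|g_{b-1}\|^2_{H^{s_{b-1}}}\,\big|\,g_b\big]\le\frac Cn\|g_b\|_{H^{s_b}}^2.$$
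At the last stage, $g_{-1}(y)$ has conditional mean zero and conditional variance at most $C\|g_0\|^2_{H^{s_0}}/n$.

On $B_q(1)$ the construction telescopes to $g_{-1}=p_V-\sum_b\hat g_b$. So $\hat p_V=\sum_b\hat g_b$ is unbiased and has pointwise variance at most $Cn^{-(a+1)}$. Each of its coefficients has modulus at most $C/n$, in every realization.

**Step 3: Summing the monomials.** Let $\mathbf v$ be the coefficient vector of $\sum_VJ_V\hat p_V$. The errors for different $V$ are independent and centered, so
$$\|\mathbf v\|_2^2\le\frac{C\|J\|_2^2}{n},\qquad\mathbb E\int\big(f-\hat f(\cdot\,;\mathbf v)\big)^2d\zeta\le\frac{C\|J\|_2^2}{n^{a+1}}.$$
Since $N=(a+1)mn$, the hypothesis makes the first bound at most $R^2$ and the second at most $\epsilon\delta$. Markov's inequality completes the proof. ∎
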